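# When is the optimal policy the only attractor of policy gradient methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

REINFORCE can be written as a policy improvement step followed by a projection onto the policy class, and the best policy is a fixed point of this composition. We ask when every attracting fixed point is optimal, whatever the rewards and the dynamics. For log-linear policies with Gaussian features, we show that $|\mathcal S|\sqrt{|\mathcal A|}$ features are necessary and sufficient, up to logarithmic factors. For policies built on an action embedding, we give an exact geometric condition. When it holds, REINFORCE with a little parameter noise and weight decay solves every MDP with exploring starts in polynomial time. When it fails, some optimal policy is missing from the class or the same algorithm can be trapped for an exponential time. Unit-norm embeddings of dimension $O(\log|\mathcal A|)$ can satisfy the condition. None of these results assumes that the features approximate, or even rank, the action values.

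## 1 Introduction

Policy gradient (PG) methods such as REINFORCE [25] can be run with any differentiable policy class, and small steps improve the return whatever the class. Ghosh, Machado and Le Roux [13] explained this by splitting the update in two. An operator $\mathcal I$ improves the policy, and an operator $\mathcal P$ projects the result back onto the class. They proved that $\mathcal P\circ\mathcal I$ never decreases the return and that it fixes the best policy in the class.

This leaves open where the iteration goes, since the projection may cancel the improvement at a poor policy. Whether it does depends on the basis functions of the policy, and [13] closes by asking how to choose them.

The existing answers tie the features to the task. The features must approximate the advantages [1], preserve the order of the rewards [17, 19], or leave the one-step objective without suboptimal stationary points [6]. If one of these conditions is to hold exactly for every reward, the class must be tabular.

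We show that much smaller classes have no suboptimal attractor in any MDP. For generic features shared across states, the threshold is $|\mathcal S|\sqrt{|\mathcal A|}$ parameters. Above it, every attracting fixed point is optimal. Below it, even the uniform policy can be a suboptimal attractor.

We then study how to do better by design, when each state scores the actions through a common embedding: (a) we characterize the embeddings that have no suboptimal attractor; (b) we prove that noisy REINFORCE converges in polynomial time for all of them; (c) we show that normalizing a random embedding reduces the dimension it needs from at least order $\sqrt{|\mathcal A|}$ to $O(\log|\mathcal A|)$.

## 2 Background

We consider discounted MDPs with $n=|\mathcal S|$ states and $K=|\mathcal A|$ actions, and we put $N=nK$. Rewards lie in $(0,1-\gamma]$, so the expected return $J$ lies in $(0,1]$. The initial distribution $d_0$ has full support. We write $d^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$ and $A^\pi=Q^\pi-V^\pi$. "Optimal" always means optimal among all policies, with return $J^*$.

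### 2.1 Log-linear policies

Given features $\phi_{sa}\in\mathbb R^d$, let $\pi_\theta(a|s)\propto e^{\theta\cdot\phi_{sa}}$, and let $\Pi$ be the closure of this family. The *tilt* of $\pi\in\Pi$ by $u\in\mathbb R^d$ is the policy $\pi^u(a|s)\propto\pi(a|s)e^{u\cdot\phi_{sa}}$, which is again in $\Pi$.

A *face* is the set of pairs that maximize $\theta\cdot\phi_{sa}$ within their state, for some $\theta$. We use two standard facts about log-linear models [12].

- The members of $\Pi$ are exactly the policies $\pi_\theta$ conditioned on a face.
- For positive weights $\omega_s$ and any policy $\mu$, the divergence $\sum_s\omega_sKL(\mu(\cdot|s)\|\pi(\cdot|s))$ has a unique minimizer in $\Pi$. It is the only member of $\Pi$ with the same $\omega$-weighted feature mean as $\mu$.

### 2.2 The two operators

In the state-action formulation of [13], $\mathcal I$ replaces $\pi(a|s)$ by $\pi(a|s)Q^\pi(s,a)/V^\pi(s)$. The operator $\mathcal P$ is the projection above, with $\omega_s=d^\pi(s)V^\pi(s)$. Op-REINFORCE iterates $\mathcal T=\mathcal P\circ\mathcal I$. By Proposition 6 of [13], $J(\mathcal T\pi)>J(\pi)$ unless $\mathcal T\pi=\pi$.

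Put $z_{sa}=d^\pi(s)\pi(a|s)A^\pi(s,a)$, which sums to zero in each state. The second fact shows that $\mathcal T$ is continuous, and that $\pi$ is fixed exactly when the policy gradient $\sum_{s,a}z_{sa}\phi_{sa}$ vanishes.

We also study *noisy REINFORCE*,
$$\theta_{t+1}=\theta_t+\eta\big(\nabla J(\theta_t)-\lambda\theta_t\big)+\sqrt{2\eta/\beta}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I),\tag{1}$$
where the $\xi_t$ are independent.

## 3 The attractors of Op-REINFORCE

If $d<n(K-1)$, some nonzero $z$ sums to zero in each state and has $\sum z_{sa}\phi_{sa}=0$. With $\gamma=0$, uniform $d_0$ and rewards $\frac12+\epsilon z$, the uniform policy is then a suboptimal fixed point. So such fixed points cannot be avoided, and what matters is whether they attract.

A fixed point is *attracting* if all orbits that start close enough to it in $\Pi$ converge to it. A *trap* is a suboptimal attracting fixed point. A class is **benign** if, in every MDP on its states and actions, it contains an optimal policy and has no trap.

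### 3.1 Traps are strict local maxima

**Proposition 1.** *The attracting fixed points of $\mathcal T$ are the strict local maxima of $J$ on $\Pi$. For given dynamics and almost every reward, all local maxima are strict.*

All proofs are in the Appendix. Traps are thus a property of the class rather than of one update rule. A little noise does not remove them.

**Proposition 2.** *Let $\bar\pi$ be a trap. There is $c>0$ such that the following holds whenever $\eta,\lambda,1/\beta\le c$ and $\|\pi_{\theta_0}-\bar\pi\|\le c$. With probability at least $1-e^{-c\beta}$, the first $e^{c\beta}$ iterates of Eq. 1 all have return at most $J(\bar\pi)$.*

### 3.2 Random features obey a square-root law

**Proposition 3.** *Let $n\ge2$ and $K\ge3$, and let the $\phi_{sa}\sim\mathcal N(0,I/d)$ be independent. There are absolute constants $C_0,c_0>0$ such that each of the following holds with probability at least $0.99$.*

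*(a) If $d\ge C_0\,n\sqrt K\log^{3/2}N$, the class is benign. Moreover, in every MDP, every fixed point with $z\ne0$ has a direction of strictly positive curvature.*

*(b) If $d\le c_0\,n\sqrt{K/\log N}$, the uniform policy is a trap in some MDP.*

In part (a), the MDP may be chosen after the features are drawn.

To see where the threshold comes from, write the performance difference identity as
$$J(\pi^u)-J(\pi)=\sum_s\kappa_s(u)\sum_az_{sa}e^{u\cdot\phi_{sa}},\tag{2}$$
where each $\kappa_s$ is smooth and $\kappa_s(0)=1$. If $u$ is orthogonal to the $n$ vectors $\sum_az_{sa}\phi_{sa}$, every inner sum vanishes to first order. The curvature along $u$ is then $u^\top X(z)u$, where
$$X(z)=\sum_{s,a}z_{sa}\phi_{sa}\phi_{sa}^\top .$$
The dynamics can therefore hide at most $n$ positive eigenvalues of $X(z)$. We prove that, above the threshold, any nonzero advantages that cancel in the gradient create more than $n$ of them. **The improvement that the projection cancels at first order reappears at second order.**

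## 4 Choosing the features

A class that contains all deterministic policies shatters the $n$ vectors $\phi_{s1}-\phi_{s2}$. Every benign class therefore has at least $n$ parameters. To approach this bound, we give each state its own parameter $\theta_s\in\mathbb R^d$ and use a common *action embedding*:
$$\pi_\theta(a|s)\propto e^{\theta_s\cdot\phi_a},\qquad |\phi_a|\le1.$$
This is the class of a softmax output layer of width $d$ on top of an unconstrained state representation. In this section, a face is the set of actions that maximize $\theta\cdot\phi_a$ for some $\theta$. The whole of $\mathcal A$ is a face.

### 4.1 An exact characterization

**Proposition 4.** *For any number of states, an action embedding gives a benign class if and only if both of the following hold.*

- **(N)** *Every set of one or two actions is a face.*
- **(Q)** *For every face $F$ with $|F|\ge2$, there is a matrix $B$ such that $B\phi_a$ is not constant on $F$, while $|B\phi_a|^2$ is an affine function of $\phi_a$ on $F$.*

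Condition (N) lets a deterministic policy move directly to a better action. Condition (Q) says that each face lies on a convex quadric, such as a sphere. It rules out stochastic traps.

Condition (Q) has an operator interpretation. Use as a reward the log-likelihood of a Gaussian observation of $B\phi_a$. Under (Q), the exponential improvement operator for this reward needs no projection. If the observed action is drawn from the policy, the operator also equals the identity in expectation. Repeating it makes the policy more deterministic at no expected cost, *whatever the true reward is*.

### 4.2 Benign embeddings give polynomial time

Let $H=1/\big((1-\gamma)\min_sd_0(s)\big)$.

**Proposition 5.** *Suppose (N) and (Q) hold. There are $c$ and $\beta_0$, depending only on the embedding, with the following property. Take any MDP, any $\beta\ge\max(\beta_0,H)$ and any $|\theta_0|\le\beta$. Run Eq. 1 with $\lambda=\beta^{-2c-5}$ and $\eta=\beta^{-4c-25}$ for $T\ge\beta^{8c+43}$ steps. Then*
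$$\frac1T\sum_{t=1}^T\mathbb E\big[J^*-J(\theta_t)\big]\le\frac{3H}{\sqrt\beta}.$$
*Unit vectors with $|\phi_a\cdot\phi_b|\le1/10$ for $a\ne b$ satisfy (N) and (Q). For them, one can take $c=16$ and $\beta_0=(Kd)^{O(1)}$.*

Accuracy $\varepsilon$ thus takes a number of steps polynomial in $H$ and $1/\varepsilon$, with no assumption on action gaps. The exponents are large, and we have not tried to optimize them. Together, Propositions 2, 4 and 5 classify all embeddings: an embedding that does not have this guarantee either misses an optimal policy or has an exponentially long trap.

Sampled gradients also suffice. If their mean squared error is at most $\varepsilon^2/(T\eta\beta)$, the chain rule bounds the KL divergence between the sampled and exact runs by $\varepsilon^2/4$. The bound then grows by at most $\varepsilon$.

### 4.3 Two examples

**Normalization.** If $K\ge(d+1)(d+2)/2$, then $K$ Gaussian vectors almost surely lie on no quadric, so (Q) fails. Once normalized, the same vectors meet the last condition of Proposition 5 with high probability, as soon as $d\ge C\log K$. Normalization thus reduces the required width exponentially.

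**Joint actions.** Let $k\ge2$ agents each choose a sign $x_i$. Independent policies use the features $x_i$ and violate (N). Now add the products $x_ix_j$. The norm is constant, so (Q) holds. Given two joint actions with $a_1\ne b_1$, the nonnegative function
$$\sum_{j:a_j=b_j}(1-a_jx_j)+\sum_{j:a_j\ne b_j}(1-a_1a_jx_1x_j)$$
vanishes exactly on $\{a,b\}$. Single actions are already faces, so (N) holds. Pairwise coordination therefore removes all traps, even for rewards that couple all $k$ agents.

## 5 Related Work

Global guarantees for log-linear PG usually contain an approximation error [1]. Mei et al. [19] and Lin et al. [17] showed that, in bandits, this error can be replaced by conditions that relate the features to the order of the rewards. These are the closest results to ours. Their conditions depend on the reward, and they yield convergence without added noise. Ours concern all rewards and dynamics at once.

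Suboptimal stationary points are known to disappear when the logits span all $n(K-1)$ directions [27]. Smaller classes can have exponentially many local maxima [2]. Proposition 3 locates the point between these regimes at which strict suboptimal maxima disappear. Proposition 5 should be compared with the result of Li et al. [16] that unregularized, noiseless softmax PG can take exponential time even with a tabular policy.

Square-root thresholds also occur in low-rank semidefinite programming [7] and in fitting an ellipsoid to random points [5]. The link between neighborliness and the local maxima of linear functions goes back to Banchoff's tight polyhedra [4]. Kahle [15] proved that marginal polytopes are neighborly, which covers (N) in our second example.

The random operator of Section 4.1 is Eldan's stochastic localization [11], in the Bayesian form of [10]. Analyzing a Markov chain before it mixes follows [18, 26], and we rely on the Fisher information bound of [3]. Proposition 2 is a drift argument in the style of Hajek [14].

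## 6 Conclusion

A policy class does not need to represent values for the optimal policy to be its only attractor. Generic features achieve this with about $|\mathcal S|\sqrt{|\mathcal A|}$ parameters, and normalized action embeddings achieve it with $O(|\mathcal S|\log|\mathcal A|)$. For embeddings, the same geometric condition decides whether REINFORCE with small noise converges in polynomial time.

Two questions remain. We prove no convergence rate for the shared features of Proposition 3, and the two bounds of that proposition differ by a factor of order $\log^2N$.

## Broader Impact

This work is mathematical, and we foresee no direct societal consequence.

# Appendix

## A Traps are strict local maxima

**Proof of Proposition 1.** Let $\bar\pi$ be attracting. A nearby $\pi\ne\bar\pi$ is not fixed, so $J(\pi)<J(\mathcal T\pi)\le J(\bar\pi)$.

Conversely, let $\bar\pi$ be a strict local maximum. It is fixed, by Eq. 2. The values of $J$ at fixed points are the critical values of finitely many smooth functions of $\theta$, one for each face. They form a null set by Sard's theorem. This set is definable from polynomials and exponentials, so it is a finite union of points and intervals [24]. Hence it is finite.

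Take a closed ball $U\subset\Pi$ around $\bar\pi$ on which $\bar\pi$ is the only maximizer, and let
$$W=\{\pi\in U:J(\pi)\ge j\}.$$
As $j\uparrow J(\bar\pi)$, the neighborhood $W$ shrinks to $\bar\pi$. For $j$ close enough, $W$ lies in the interior of $U$, contains no other fixed point, and is mapped into $U$. By monotonicity it is mapped into itself. The limit points of an orbit are fixed, so every orbit in $W$ converges to $\bar\pi$.

Finally, $J(\pi)=\langle r,x^\pi\rangle$, where the occupancy $x^\pi=d^\pi\pi$ determines $\pi$. The maximum of $J$ over a closed ball is convex in $r$. It is therefore differentiable almost everywhere, and there the maximizer is unique. Applying this to a countable base of balls proves the last claim. ∎

**Proof of Proposition 2.** Constants may depend on the instance. Take $W$ and $j$ as above, and fix $j'\in(j,J(\bar\pi))$. The gradient is a Lipschitz function of the policy. Its norm is at least some $g_0>0$ on the compact *band* $W\cap\{J\le j'\}$.

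The map $\theta\mapsto\pi_\theta$ is Lipschitz. Also $\|\pi_{(1-x)\theta}-\pi_\theta\|\le Cx$ for $0\le x\le1/2$, because the derivative of $\pi_{t\theta}$ in $\log t$ is $\pi(\log\pi-\mathbb E_\pi\log\pi)$, which is bounded.

Let $\zeta=\sqrt{2\eta/\beta}\,\xi_t$. In the band, a Taylor expansion at $(1-\eta\lambda)\theta_t$ gives
$$J(\theta_{t+1})-J(\theta_t)\ge\eta g_0^2-C\eta(\eta+\lambda)+g'\cdot\zeta-C|\zeta|^2,$$
where $g'$ is bounded and determined by $\theta_t$. A Gaussian integral then gives
$$\mathbb E\big[e^{-\kappa\beta(J(\theta_{t+1})-J(\theta_t))}\mid\theta_t\big]\le\exp\big(-\kappa\beta\eta\,[g_0^2-C(\eta+\lambda+\kappa+1/\beta)]\big)\le1,$$
for a small fixed $\kappa$ and small $c$. So $e^{-\kappa\beta J}$ is a supermartingale while the policy is in the band.

For small $c$, each step moves the policy by less than any prescribed amount, except with probability $e^{-\beta}$. The run starts above level $j'$. To leave $W$ by such short steps, it must cross the band from above $(j+j')/2$ to below $j$. For each starting time, optional stopping bounds the probability of this crossing by $e^{-\kappa\beta(j'-j)/2}$. A union bound over times finishes the proof. ∎

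## B The square-root law

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. In this section $C$ and $c$ are absolute constants that do not depend on $C_0$ or $c_0$. We use the Chevet–Gordon inequality: if $G$ has $m$ columns and independent $\mathcal N(0,1/d)$ entries, then for any fixed $Y$,
$$\mathbb E\|YG\|\le\big(\|Y\|_F+\sqrt m\,\|Y\|\big)/\sqrt d.\tag{3}$$

### B.1 Above the threshold

If $d\ge N$, the features are almost surely linearly independent. Then every fixed point has $z=0$ and every policy is in $\Pi$, which is all that the proof at the end of this subsection needs. So assume $d<N$.

Index the pairs by $i$, and let $\Phi$ have rows $\phi_i$. Put $L=\log N$ and $k=\lfloor c_1d/L\rfloor$ for a small absolute constant $c_1$. For large $C_0$ we have $n+1\le k\le d/16$, and the following hold together with probability at least $0.995$.

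- **(R1)** $\frac12|w|\le|\Phi^\top w|\le2|w|$ for every $k$-sparse $w$. For every set of at most $k$ indices, some $\theta$ has $\theta\cdot\phi_i=1$ on the set and $\theta\cdot\phi_i<1$ off it.
- **(R2)** $\|\Phi\|\le3\sqrt{N/d}$, and $\big||\phi_i|^2-1\big|\le C\sqrt{L/d}\le1$ for all $i$.
- **(R3)** $\|\sum_iv_i(\phi_i\phi_i^\top-I/d)\|_F\le C\sqrt L\,|v|$ for all $v$.

(R1) is the restricted isometry property together with its dual certificate [9], and (R2) is standard [23].

For (R3), view $\psi_i=\phi_i\phi_i^\top-I/d$ as a vector. The operators $\psi_i\otimes\psi_i\,\mathbf 1\{|\phi_i|^2\le2\}$ are independent and positive semidefinite, with norm at most 5. Their expected sum has norm at most $2N/d^2\le1$. By the matrix Chernoff bound [22], the norm of their sum exceeds $t\ge e$ with probability at most $d^2(e/t)^{t/5}$. Take $t=CL$.

**Lemma 1.** *Fix an absolute constant $C_1\ge1$ and let $\tau=C_1\sqrt d/k$. For large $C_0$, the following holds on the event (R2), except with probability $0.005$. For every set $U$ of $k$ indices, every $w$ supported on $U$, and every unit vector $v$ supported off $U$ with $\|v\|_\infty\le\tau$,*
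$$\|X(w+v)\|_*\ge c/\tau.$$

*Proof.* For a matrix $Y$ with singular values $s_i$, let $f_t(Y)=(\sum_i\min(s_i,t)^2)^{1/2}$. This function is 1-Lipschitz for the Frobenius norm, and $\|Y\|_*\ge f_t(Y)^2/t$.

Let $G$ be as in Eq. 3, with $m=\lceil d/4\rceil$. We claim that for $t\ge d^{-1/2}$ and $0<\alpha\le1$,
$$f_t(Y)\ge\alpha\quad\Longrightarrow\quad\Pr\big(f_{20t}(YG)<\alpha/8\big)\le e^{-\alpha^2d/(128t^2)}.\tag{4}$$
Multiplying $Y$ on the left by a contraction only lowers the singular values of $YG$. We may therefore assume $\|Y\|\le t$ and $\|Y\|_F=\alpha$. By Eq. 3, $\|YG\|\le20t$ with probability at least $0.9$. By Chebyshev's inequality, $\|YG\|_F\ge\alpha/4$ with probability at least $0.9$. So the median of $f_{20t}(YG)$ is at least $\alpha/4$. This function is $t$-Lipschitz in $G$, and Gaussian concentration gives Eq. 4.

Now fix $U$ and $v$, and condition on the features in $U$. Choose two orthogonal $m$-dimensional subspaces that are orthogonal to those features. For every $w$, the block of $X(w+v)$ between these subspaces is $G^\top\mathrm{diag}(v)G'$, where $G$ and $G'$ are independent Gaussian matrices.

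Apply Eq. 4 first to $\mathrm{diag}(v)$ and then to $G^\top\mathrm{diag}(v)$. Except with probability $2e^{-cd^2/L^2}$, the block has $f_{400\tau}\ge1/64$. Its nuclear norm is then at least $c/\tau$, and so is that of $X(w+v)$.

There are at most $2^N$ sets $U$. For each, the admissible $v$ have an $N^{-2}$-net of size at most $(3N^2)^N$. Since $d^2/L^2\ge C_0^2NL$, a union bound covers all of them. Passing from the net to a general $v$ costs at most $2N^{-3/2}$, by (R2). ∎

**Lemma 2.** *On these events, for suitable $C_1$ and large $C_0$, the following holds. If $z\ne0$, $\sum_iz_i=0$ and $\Phi^\top z=0$, then $X(z)$ has more than $n$ positive eigenvalues.*

*Proof.* Write $z=w+v$, where $w$ keeps the $k$ entries of largest magnitude. By (R1), $v\ne0$, and we scale so that $|v|=1$. Since $\Phi^\top w=-\Phi^\top v$, we have $|w|\le6\sqrt{N/d}$. For $X=X(z)$, it follows that
$$\|X\|_F\le4|w|+\|\Phi\|\,\|\mathrm{diag}(v)\Phi\|_F\le30\sqrt{N/d},$$
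$$|\mathrm{tr}X|=\Big|\sum_iz_i(|\phi_i|^2-1)\Big|\le C\sqrt{L/d}\,\big(\|w\|_1+\sqrt N\big).$$

Suppose $X$ has at most $n$ positive eigenvalues. Then $\|X\|_*\le2\sqrt n\|X\|_F+|\mathrm{tr}X|$. Since $d\ge C_0\sqrt{nN}L^{3/2}\ge cC_0L^3$, this gives
$$\|X\|_*\le\epsilon\,\big(\|w\|_1+\sqrt d\big)/L,\tag{5}$$
where $\epsilon\to0$ as $C_0\to\infty$. There are two cases.

*Case $\|w\|_1\ge C_1\sqrt d$.* Let $P$ project onto the span of the $k$ features kept by $w$. By (R1), $\|X(w)\|_*\ge\|w\|_1/4$. By (R3) and $|\sum_iv_i|\le\|w\|_1$,
$$\|PX(v)P\|_*\le C\sqrt{kL}+\|w\|_1\,k/d\le\|w\|_1/8,$$
provided $C_1$ is large. So $\|X\|_*\ge\|PXP\|_*\ge\|w\|_1/8$, which contradicts Eq. 5.

*Case $\|w\|_1<C_1\sqrt d$.* Then $\|v\|_\infty\le\|w\|_1/k\le\tau$. Lemma 1 gives $\|X\|_*\ge c\sqrt d/L$, which again contradicts Eq. 5. ∎

**Proof of Proposition 3(a).** Let $\pi$ be a fixed point in any MDP.

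If $z\ne0$, Lemma 2 provides a direction $u$, orthogonal to the $n$ vectors $\sum_az_{sa}\phi_{sa}$, with $u^\top X(z)u>0$. By Eq. 2, the curvature along $u$ is positive.

If $z=0$ and $\pi$ is not deterministic, then $J$ is constant on the tilts of $\pi$. These tilts move $\pi$, so it is not a strict maximum.

By (R1), $\Pi$ contains every deterministic policy, and every mixture of two such policies that differ in one state. A suboptimal deterministic policy has an action with positive advantage, and mixing in that action increases $J$.

So $\Pi$ contains an optimal policy and has no trap. ∎

### B.2 Below the threshold

**Proof of Proposition 3(b).** *The MDP.* Let $d_0$ be uniform. Some actions are *exits*, which lead to a uniformly random state. The other actions stay in place. Put $w_{sa}=1$ for exits and $w_{sa}=1-\gamma$ otherwise. The flow equations give
$$d^{\pi_\theta}(s)\pi_\theta(a|s)=\kappa(\theta)\,\frac{e^{\theta\cdot\phi_{sa}}}{\sum_bw_{sb}e^{\theta\cdot\phi_{sb}}},$$
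where $\kappa(\theta)>0$ is common to all states.

Let $z$ be any array that sums to zero in each state. Choose the rewards $(1-\gamma)/2+\epsilon z_{sa}\sum_bw_{sb}$, with $\epsilon$ small. Then $J=\frac12+\epsilon\kappa f$ for a smooth function $f$ with
$$f(0)=0,\qquad\nabla f(0)=\sum z_{sa}\phi_{sa},\qquad\nabla^2f(0)=\sum z_{sa}(\phi_{sa}-m_s)(\phi_{sa}-m_s)^\top.$$
Here $m_s$ is the $w$-weighted mean feature of state $s$. As $\gamma\to1$, it tends to the mean feature of the exits.

It suffices to make the gradient zero and the limiting Hessian negative definite. For $\gamma$ near 1, the uniform policy is then a strict local maximum. It is suboptimal, because an optimal policy with full support would make $J$ constant. Each estimate below holds with probability at least $0.999$, since $d\le c_0N$ and $c_0$ is small.

*The first $\lfloor n/2\rfloor$ states create curvature.* Let action 1 be their only exit. Put $z_{s1}=1$, and $z_{sa}=-1/(K-1)$ for $a\ge2$. Their total gradient $g$ has $\mathbb E|g|^2\le n$, so $|g|\le C\sqrt n$. Their Hessian is
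$$-\frac1{K-1}\sum_s\sum_{a\ge2}(\phi_{sa}-\phi_{s1})(\phi_{sa}-\phi_{s1})^\top\preceq-c\,\frac nd\,I.$$
Indeed, replacing $\phi_{s1}$ by the mean of the other features of $s$ only decreases the double sum. The result is a Wishart matrix with scale $I/d$ and at least $N/9$ degrees of freedom.

*The other states cancel the gradient.* Group their actions in pairs, leaving one out if $K$ is odd, and make all paired actions exits. There are at least $N/6$ pairs. Let $\Delta$ have the differences of the paired features as rows. Give the two actions of pair $i$ the values $z=\pm t_i$, and any unpaired action the value zero, where
$$t=-\Delta(\Delta^\top\Delta)^{-1}g.$$
The total gradient is now zero.

The singular values of $\Delta$ are of order $\sqrt{N/d}$, so $|t|\le C\sqrt{nd/N}$. Rotation invariance of $\Delta$ makes the direction of $t$ uniform, so $\|t\|_\infty\le C|t|\sqrt{L/N}$. Hence $Y=\Delta^\top\mathrm{diag}(t)$ satisfies $\|Y\|\le C\sqrt{L/K}$.

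The Hessian of these states is $Y\Sigma+\Sigma^\top Y^\top$. The rows of $\Sigma$ are the midpoints of the pairs, centered within each state. Midpoints of Gaussian pairs are independent of their differences, so $\Sigma$ is independent of $Y$. Centering is a contraction, and $Y$ has rank at most $d$. Eq. 3 therefore gives $\|Y\Sigma\|\le C\sqrt{L/K}$.

For $d\le c_0n\sqrt{K/L}$, the curvature from the first group dominates this term. ∎

## C Making a policy deterministic at no cost

From now on we consider action embeddings. For a distribution $y$ on $\mathcal A$, write $y^u(a)\propto y(a)e^{u\cdot\phi_a}$. A *path* is a piecewise linear map $\Gamma:[0,1]\to\mathbb R^d$ with $\Gamma(0)=0$.

**Lemma 3.** *Assume (Q). For $0<\delta\le1/2$, there are a number $\ell$, polynomial in $1/\delta$, and a random path $\Gamma$ with the following property. For every distribution $y$ and every $q\in[0,1]^K$, with probability at least $1/\ell$:*

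1. *$\Gamma$ has length at most $\ell$;*
2. *$\langle q,y^{\Gamma(t)}\rangle\ge\langle q,y\rangle-\delta$ for all $t$;*
3. *$\max_ay^{\Gamma(1)}(a)\ge1-\delta$.*

*The law of $\Gamma$ depends on neither $y$ nor $q$. For unit vectors at mutual distance at least 1, one can take $\ell=O(Kd^2\delta^{-5})$.*

*Proof.* We prove the claim for all $y$ supported in a face $F$, by induction on $|F|$. The case $|F|=1$ is trivial. Put $\epsilon=\delta/5$.

Take a $d\times d$ matrix $B$ as in (Q), with $|B\phi_a|^2=2v\cdot\phi_a+\text{const}$ on $F$. Scale it so that $\|B\|\le1$ and $|v|\le1$. Call the level sets of $a\mapsto B\phi_a$ on $F$ its *fibers*, and let $\Delta$ be the least distance between two of its distinct values.

The function $a\mapsto|B\phi_a-B\phi_b|^2$ is affine in $\phi_a$ and nonnegative on $F$, and it vanishes exactly on the fiber of $b$. So each fiber is a smaller face.

*Reaching a fiber.* Put
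$$\tau=8\Delta^{-2}\log(4K/\epsilon^2),\qquad m=\lceil384\tau^2d^2/\epsilon^5\rceil,\qquad\sigma^2=\tau/m.$$
Draw $a\sim y$, and observe $O_i=\sigma^2B\phi_a+\sigma g_i$ for $i\le m$, where the $g_i$ are independent standard Gaussian vectors. By (Q), the posterior after $j$ observations is $y^{\Gamma_j}$, where
$$\Gamma_j=\sum_{i\le j}(B^\top O_i-\sigma^2v).$$
We make three estimates.

- The sequence $1-\langle q,y^{\Gamma_j}\rangle$ is a martingale in $[0,1]$. By the maximal inequality, with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$, it never exceeds its initial value by $\epsilon$.
- Let $L_b$ be the density of the observations given action $b$. The expected final posterior mass outside the true fiber is at most
$$\sum_{b,b'}\int\frac{y_bL_b\,y_{b'}L_{b'}}{y_bL_b+y_{b'}L_{b'}}\le\frac12\sum_{b,b'}\sqrt{y_by_{b'}}\int\sqrt{L_bL_{b'}}\le\frac K2e^{-\tau\Delta^2/8}=\frac{\epsilon^2}8,$$
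where $b$ and $b'$ range over different fibers. So this mass exceeds $\epsilon$ with probability at most $\epsilon/8$.
- Step $i$ has length at most $2\sigma^2+\sigma|g_i|$, and $2\sigma^2\le\epsilon/2$. By a fourth moment bound, some step is longer than $\epsilon$ with probability at most $48m\sigma^4d^2/\epsilon^4\le\epsilon/8$.

Join the points $\Gamma_j$ by segments. The map $u\mapsto\langle q,y^u\rangle$ is 1-Lipschitz. So with probability at least $\epsilon/4$, the path has length at most $m\epsilon$, loses at most $2\epsilon$ throughout, and ends with mass at least $1-\epsilon$ on some fiber.

Now draw $a$ uniformly from $F$ instead. The law of the path no longer depends on $y$, and the same event has probability at least $\epsilon/(4K)$. For separated unit vectors, take $B=I$. The fibers are then single actions, which proves the last claim.

*Continuing inside the fiber.* Guess the fiber $F'$ uniformly. The guess is correct with probability at least $1/K$. Let $\ell'$ be the inductive bound for $F'$ with tolerance $\epsilon$. Choose $u$ such that $u\cdot\phi_a$ is constant on $F'$ and lower by at least 1 elsewhere. Append the segment $2\ell'u$, followed by an independent path for $F'$.

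The segment preserves the conditional distribution on $F'$, and it divides the odds against $F'$ by at least $e^{2\ell'}$. A successful last piece multiplies these odds by at most $e^{2\ell'}$. So the mass outside $F'$ stays at most $\epsilon$.

The total loss is at most $5\epsilon$: $2\epsilon$ for the first piece, $\epsilon$ for the last, and $2\epsilon$ for conditioning on $F'$ and undoing it. One action ends with mass at least $(1-\epsilon)^2$. The length and the inverse success probability are polynomial in $1/\delta$. ∎

## D Characterization of benign embeddings

**Proof of Proposition 4.** *Sufficiency.* By (N), the class contains all deterministic policies. Let $\pi$ be a strict local maximum. Fix a state $s$, and put $y=\pi(\cdot|s)$ and $q=Q^\pi(s,\cdot)$. Replacing $y$ by $y'$ changes $J$ by a positive multiple of $\langle q,y'-y\rangle$. So $y$ is a strict local maximum of $\langle q,\cdot\rangle$.

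Every continuous path in the class that leaves a small ball around $y$ therefore loses a fixed amount. If $y$ were not deterministic, Lemma 3 with small $\delta$ would contradict this. So $y$ is deterministic. By (N) it can be mixed with any other action, so it is greedy for $q$. This holds in every state, and hence $\pi$ is optimal.

*Necessity.* Take $\gamma=0$ and the same rewards in all states. It is then enough to treat one state. If $\{a\}$ is not a face, the class does not contain the policy that always plays $a$. So assume that all single actions are faces.

Suppose $\{a,b\}$ is not a face. By separation, the line through $\phi_a$ and $\phi_b$ meets the convex hull of the other features:
$$\alpha\phi_a+(1-\alpha)\phi_b=\sum_{e\ne a,b}\mu_e\phi_e.$$
Since $\{a\}$ and $\{b\}$ are faces, $0<\alpha<1$. Every $y$ in the class then satisfies $y_a^\alpha y_b^{1-\alpha}=\prod_ey_e^{\mu_e}\le x$, where $x=1-y_a-y_b$. Near the policy that plays $a$, this gives $y_b\le x$.

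Give reward $3/4$ to $a$, reward $1$ to $b$, and reward $1/4$ to the other actions. Near that policy, $J\le3/4-x/4$, and $x=0$ forces $y_b=0$. So playing $a$ is a trap.

Suppose instead that (Q) fails on a face $F$. Let $x_a$ be affine coordinates of $\phi_a$ in the affine hull of the features of $F$, and let
$$\mathcal L=\Big\{\sum_{a\in F}z_ax_ax_a^\top:\ \sum z_a=0,\ \sum z_ax_a=0\Big\}.$$
A symmetric matrix $M$ is orthogonal to $\mathcal L$ exactly when $x_a^\top Mx_a$ is affine on $F$. So $\mathcal L^\perp$ contains no nonzero positive semidefinite matrix. By separation, $\mathcal L$ contains a negative definite matrix, given by some $z$.

Give rewards $\frac12+\epsilon z_a$ on $F$, and $\frac14$ elsewhere. By Eq. 2, the uniform distribution on $F$ is a strict local maximum among its tilts. Any nearby member of the class, conditioned on $F$, is a nearby tilt, and its mass outside $F$ lowers the return. Since some $z_a$ is positive, this distribution is a trap. ∎

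## E Convergence in polynomial time

### E.1 Constants

By Lemma 3 with $\delta=\beta^{-3}$, there is $c$ such that we may take $\ell=\beta^c$ for all large $\beta$. For the unit vectors of Proposition 5, $c=16$ works once $\beta\ge CKd^2$.

We also need $\omega>0$ with the following property. For all $a\ne b$, with probability at least $\omega$, the scores $g\cdot\phi_e$ of a standard Gaussian $g$ rank $b$ first and $a$ second, with both gaps at least $\omega$.

Such an $\omega$ exists under (N). Add a large multiple of a vector that exposes $\{a,b\}$ to one that exposes $\{b\}$. This gives the strict ranking, which is an open condition.

For the unit vectors, let $t=\sqrt{2\log(4K)}$. The symmetric set $\{g:\max_e|g\cdot\phi_e|\le t\}$ has Gaussian measure at least $1/2$. Translate it by $u=(4t+2)(2\phi_b+\phi_a)$. On the translate, both gaps are at least 1. By symmetry and Jensen's inequality, its measure is at least $e^{-|u|^2/2}/2$. So $1/\omega=K^{O(1)}$. These vectors satisfy (Q) with $B=I$, and they satisfy (N) through the directions $\phi_a$ and $\phi_a+\phi_b$.

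Below, $\beta\ge\max(K,d,H,1/\omega)$, and $\beta$ exceeds a constant that depends on $c$. Note that $H\ge n$. Put $R=\beta^{c+2}$ and $\epsilon=\beta^{-1/2}$, and let $\nu$ be the density of $\mathcal N(0,R^2I_d)$.

### E.2 Reduction to one state

Fix the policy outside a state $s$. After playing $a$ in $s$, let $u_a$ be the expected discounted reward before the next visit to $s$. Let $1-w_a$ be the expected discount at that visit, counted as zero if there is none. Then $w_a\in[1-\gamma,1]$, and
$$V^\pi(s)=\frac{\sum_a\pi(a|s)u_a}{\sum_a\pi(a|s)w_a},\qquad A^\pi(s,a)=u_a-w_aV^\pi(s).$$
The return is an affine function of $V^\pi(s)$, with slope at least $d_0(s)$. Let $q_a$ be the return obtained by always playing $a$ in $s$. As a function of $\theta_s$, the return is therefore
$$j(\theta_s)=\langle q,y_{\theta_s}\rangle,\qquad y_{\theta_s}(a)\propto w_ae^{\theta_s\cdot\phi_a}.$$
Moreover, $G_s:=\max_aq_a-J\ge d_0(s)\max_aA^\pi(s,a)$. The performance difference identity then gives
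$$J^*-J\le H\max_sG_s.\tag{6}$$

**Lemma 4.** *Let $\rho=e^{\beta j}\nu$. Let $p$ be a positive $C^1$ probability density on $\mathbb R^d$, and put $S=\mathbb E_p|\nabla\log(p/\rho)|$. Let*
$$Z=\{\theta:\ j(\theta)\le\max_aq_a-2\epsilon,\ |\theta|\le R^2/\ell\}.$$
*Then $p(Z)\le\beta^{c+3}\big(e^{-\sqrt\beta}+RS\big)$.*

*Proof.* Put $f=p/\rho$, so that $S=\int|\nabla f|\rho$. Let $b$ maximize $q$. Define the convex polyhedra
$$C_a=\{\theta:y_\theta(e)\le\beta^{-2}y_\theta(a)\ \ \forall e\ne a\},\qquad D_a=\{\theta:y_\theta(e)\le\beta^{-2}y_\theta(a)\ \ \forall e\ne a,b\}.$$
On $C_a$ we have $|j-q_a|\le1/\beta$. On $D_a\supset C_a$ we have $j\ge q_a-1/\beta$.

*Poor deterministic policies have little mass.* Let $a\ne b$ and $E=D_a\cap C_b$. Since $R\omega\ge3\log\beta$ and $w_e\in[1/\beta,1]$, we have $\nu(E)\ge\omega\ge1/\beta$.

A Gaussian conditioned on a convex set is a 1-Lipschitz image of that Gaussian [8]. It therefore inherits the Gaussian $L^1$ Poincaré inequality [21]:
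$$\int_{D_a}|f-\bar f|\,\nu\le2R\int_{D_a}|\nabla f|\,\nu,$$
where $\bar f$ is the $\nu$-average of $f$ on $D_a$. Consequently,
$$\bar f\,\nu(E)\le\int_Ef\nu+2R\int_{D_a}|\nabla f|\nu\le e^{1-\beta q_b}+2Re^{1-\beta q_a}S.$$
Also $p(C_a)\le e^{\beta q_a+1}\bar f$. Let $C_-$ be the union of the sets $C_a$ with $q_a<q_b-\epsilon$. Summing over these actions gives
$$p(C_-)\le e^2\beta^2\big(e^{-\sqrt\beta}+2RS\big).\tag{7}$$

*Other poor policies have little mass.* Fix a realization $\Gamma$ of the path of Lemma 3. Let $Z_\Gamma$ be the set of $\theta\in Z$ for which the three conclusions of that lemma hold with $y=y_\theta$.

For such $\theta$, the density $\nu$ falls by a factor of at most $e^{3/2}$ along $\theta+\Gamma$. Hence $\rho(\theta)\le e^2\rho(\theta+\Gamma(t))$ for all $t$. The endpoint $\theta'=\theta+\Gamma(1)$ lies in some $C_a$. Either $\theta'\in C_-$, or $j(\theta')\ge j(\theta)+\epsilon-1/\beta$. In both cases,
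$$\rho(\theta)\le e^3\rho(\theta')\big(e^{-\sqrt\beta}+\mathbf 1\{\theta'\in C_-\}\big).$$

Now use $f(\theta)\le f(\theta')+\int_0^1|\nabla f(\theta+\Gamma(t))|\,|\dot\Gamma(t)|\,dt$. Multiply by $\rho(\theta)$ and integrate over $Z_\Gamma$. Translations preserve volume, so by Eq. 7,
$$p(Z_\Gamma)\le e^3\big(e^{-\sqrt\beta}+p(C_-)+\ell S\big)\le\beta^3\big(e^{-\sqrt\beta}+RS\big).$$
Each $\theta\in Z$ belongs to $Z_\Gamma$ with probability at least $\beta^{-c}$. Averaging over $\Gamma$ proves the lemma. ∎

### E.3 The iterates

**Proof of Proposition 5.** Put $h=\eta/\beta=\beta^{-4c-26}$. Since $\lambda=1/(\beta R^2)$, Eq. 1 is the Langevin algorithm with step $h$ for the density $\rho\propto e^{\beta J}\prod_s\nu(\theta_s)$. Interpolate each step by a Brownian motion with frozen drift. Let $p_t$ be the law of this process at time $t$, with time zero at $\theta_1$. These laws have smooth positive densities.

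*Fisher information.* Let $I_t=\mathbb E_{p_t}|\nabla\log(p_t/\rho)|^2$. Theorem 2 of [3] states that if $\nabla\log\rho$ is $\Lambda$-Lipschitz and $h<1/(6\Lambda)$, then in dimension $nd$,
$$\frac1{Th}\int_0^{Th}I_t\,dt\le\frac{2KL(p_0\|\rho)}{Th}+8\Lambda^2ndh.$$
With our scaling of the rewards, the tabular softmax return is $8/(1-\gamma)^2$-smooth [20, Lemma 7]. The embedding multiplies this constant by at most $K$, so $\Lambda\le\beta^5$.

The law $p_0$ is Gaussian, with covariance $2hI$ and a mean of norm at most $2\beta$. Hence
$$KL(p_0\|\rho)\le\beta+\frac{nd}2\log\frac{R^2}{2h}+1\le\beta^3.$$
The time average of $I_t$ is therefore at most $10\beta^{-4c-14}\le\beta^{-4c-13}$.

*Size of the parameters.* By Section E.2, $|\nabla_sJ|\le1$ and
$$|\theta_s\cdot\nabla_sJ|=|\mathrm{Cov}_y(q,\log y-\log w)|\le2\log\beta.$$
A step of duration $h'\le h$ thus satisfies $\mathbb E|\theta_s'|^2\le(1-h'/R^2)\mathbb E|\theta_s|^2+h'\beta^2$. So $\mathbb E|\theta_s|^2\le R^2\beta^2$ at all times, and $\Pr(|\theta_s|>R^2/\ell)\le\beta^{-2}$.

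*Conclusion.* Apply Lemma 4 to the conditional law of each $\theta_s$ given the other parameters. Summing over states and using the Cauchy–Schwarz inequality,
$$p_t\big(\max_sG_s\ge2\epsilon\big)\le n\beta^{-2}+\beta^{c+3}\big(ne^{-\sqrt\beta}+R\sqrt{nI_t}\big).$$
The time average of the right side is at most $3/\beta$. By Eq. 6, the interpolated process has average expected suboptimality at most $2H\epsilon+3/\beta$.

Within one step, the expected change of $J$ is at most $n(2h\beta+\sqrt{2hd})\le1/\beta$. The iterates therefore have average expected suboptimality at most $2H/\sqrt\beta+4/\beta\le3H/\sqrt\beta$. ∎
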